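# Local Decoding in Graph Compression with Side Information: The Cost of Missing Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vippathalla, Badiu and Coon showed that a correlated Erdős–Rényi graph can be compressed at rate $H(A|B)$ whether or not the source and the decoder's side information carry vertex labels. We show that this equivalence fails under local decoding. The decoder reads the message freely, but computes each output entry from at most $q$ adaptive probes into the adjacency matrix of the side information. Unlabelled side information is stored in a uniformly random vertex order. We assume that the edge weights $A,B$ are dependent and have a fixed law of full support. Fix a rate strictly between $H(A|B)$ and $H(A)$, and allow an expected fraction $\varepsilon$ of wrong entries, with $\varepsilon$ between $n^{-1/3}$ and a small constant. When both $n$-vertex graphs are labelled, $\Theta(\log(1/\varepsilon))$ probes are needed. We prove that $n^{1-\Theta(1/\sqrt{\log(1/\varepsilon)})}$ probes are necessary and sufficient for an unlabelled source, even though the decoder may output any labelling of it. For a labelled source with unlabelled side information, the answer is $\Theta(n)$.

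## I. Introduction

A large network often exists in several correlated versions, some of them anonymized. Nikpey, Sarkar and Saeedi Bidokhti [2] asked how much an unlabelled version helps in compressing a labelled one. Vippathalla, Badiu and Coon [1] settled this for dense correlated Erdős–Rényi graphs. In their theorem, the source and the side information may each be a labelled graph or a structure (an unlabelled graph). In all four cases the optimal rate is the Slepian–Wolf rate $H(A|B)$ [3].

The decoder of [1] inspects all of the side information, whereas a user of a stored graph usually wants a few adjacencies at a time. With labels this is easy to arrange, by cutting the adjacency matrix into short blocks and coding each block separately. We ask how far the same improvement is possible in the other three cases: *how much of the side information must be read to decode one edge?*

The question is most delicate when only the structure of the source is wanted. The decoder may then choose the labelling of its output, so it need not search for any prescribed vertex. If the two graphs are identical, it can copy its side information with one probe per entry and no message. A lower bound must therefore use the noise, and it must cover output labellings that depend on the data in an arbitrary way.

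Local decoding of compressed strings was studied in [4], [5]. The closest earlier work is that of Vatedka, Chandar and Tchamkerten [6]. They showed that, for a class of aligned memoryless sources, distributed compression below the marginal entropy is incompatible with constant locality and vanishing error. Our labelled benchmark (Proposition 1) is a version of their phenomenon, and we do not claim it as new. For graphs, there is work on distributed compression [7], on locating a small subgraph in a large graph [8], and on detecting correlation from sampled subgraphs [9]. We know of no earlier bound on local decoding when the vertex correspondence is missing.

### A. Summary of Contributions

Assume that $P_{A,B}$ is fixed, has full support and is not a product. Fix a rate $R\in(H(A|B),H(A))$. For entry error $\varepsilon\in[n^{-1/3},\varepsilon_0]$, where $\varepsilon_0$ is a small constant, the minimum number of probes per entry is as follows.

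| Source | Side information | Probes | |
|---|---|---|---|
| labelled | labelled | $\Theta(\log(1/\varepsilon))$ | Proposition 1 |
| structure | either | $n^{1-\Theta(1/\sqrt{\log(1/\varepsilon)})}$ | Theorem 1 |
| labelled | structure | $\Theta(n)$ | Theorem 2 |

Our main result is the middle row. At $\varepsilon=n^{-1/3}$ it reads $n\,2^{-\Theta(\sqrt{\log n})}$, against $\Theta(\log n)$ with labels. The lower bounds also apply under the error criterion of [1]. If either graph is unlabelled, a decoder limited to $n^{0.99}$ probes gains nothing in rate from its side information.

The converse has three steps.

1. We turn a local decoder into a procedure that sees a random induced subgraph of the side information and reports a random source entry together with its true location. This uses the canonical-tester idea of Goldreich and Trevisan [11].
2. We show that, once a small fraction of the rows of the side information is revealed, the output probabilities of this procedure are very close to known polynomials of low degree. The tool is a higher-order jackknife expansion, analysed through the Efron–Stein decomposition [13].
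3. We estimate these polynomials from a sparse sample of the source, in the spirit of the Katz–Trevisan bound for locally decodable codes [12]. Thus the message already contained nearly all the information.

The matching code groups the vertices into teams of size $L$. Each output vertex stands for a member of whichever team happens to fall inside a prescribed part of the side information. The same $L$-fold birthday effect appears in the hidden hypermatching problem [14].

### B. Notation

We write $[n]=\{1,\dots,n\}$, $N=\binom n2$ and $r=\lceil\ln^2 n\rceil$. The function $\log$ has base 2, $h_2$ is the binary entropy, and $d_H$ is the Hamming distance. Constants depend only on $P_{A,B}$ and $R$. Asymptotic estimates are uniform in $\varepsilon$ over the stated range. An event is *overwhelmingly likely* if it fails with probability $n^{-\omega(1)}$.

### C. Organization

Section II defines the problem. Section III treats the labelled benchmark and then proves the main theorem. Section IV treats a labelled source with unlabelled side information. Section V discusses the assumptions.

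## II. Graph Compression with Local Decoding

### A. Preliminaries

We identify a weighted graph on $[n]$ with its array of $N$ entries, indexed by pairs. A permutation $\pi$ acts by $\pi(x)_{ij}=x_{\pi^{-1}(i)\pi^{-1}(j)}$, and a structure is an orbit of this action.

A real function $Q$ of finitely many independent variables has an orthogonal *Efron–Stein decomposition* $Q=\sum_S Q_S$. Here $Q_S$ depends only on the variables in $S$ and has mean zero in each of them. We say that $Q$ has *degree at most $D$* if it is a sum of functions of at most $D$ variables each. In that case $Q_S=0$ for $|S|>D$.

If every value of every variable has probability at least $\gamma$, such a function satisfies $\|Q\|_4\le(\sqrt3\,\gamma^{-1/4})^D\|Q\|_2$ [15, Theorem 10.21]. Hölder's inequality $\|Q\|_2^3\le\|Q\|_1\|Q\|_4^2$ then gives
$$\|Q\|_2\le (3/\sqrt\gamma)^D\,\|Q\|_1. \tag{1}$$

### B. Correlated Erdős–Rényi Random Graphs

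Let $X$ and $Z$ be the arrays of two graphs $G_a$ and $G_b$, with structures $S_a$ and $S_b$. The pairs $(X_e,Z_e)$ are i.i.d. with law $P_{A,B}$ on a finite set $\mathcal A\times\mathcal B$.

Throughout, $P_{A,B}$ does not depend on $n$, has full support and is not a product. This includes the edge-sampling model of [2] when both of its parameters lie in $(0,1)$. We put $\gamma=\min_{a,b}P_{B|A}(b|a)>0$.

The structure $S_b$ is presented in the anonymized form described in [1], namely $Y=\Pi(Z)$ for an independent uniform permutation $\Pi$. We call the indices of $Y$ *positions*, so position $i$ holds the vertex $\Pi^{-1}(i)$.

A *$\delta$-sample* of an array keeps each entry independently with probability $\delta$ and replaces the others by an erasure symbol.

### C. Problem Formulation

Let $U_a\in\{G_a,S_a\}$ and $U_b\in\{G_b,S_b\}$. An encoder of rate $R$ maps $U_a$ to a message $M$ with at most $2^{NR}$ values.

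A *$q$-local decoder* has a decision tree of depth at most $q$ for each message and each pair $e$. The tree adaptively probes entries of $Z$ if $U_b=G_b$, or entries of $Y$ if $U_b=S_b$, and it outputs $\hat X_e$. The *entry error* is
$$\frac1N\,\mathbb E\, d_H(\hat X,X)\quad\text{if }U_a=G_a,\qquad\qquad \frac1N\,\mathbb E\min_\pi d_H(\hat X,\pi(X))\quad\text{if }U_a=S_a.$$
It is at most the block error probability used in [1]. Let $q^*(U_a|U_b)$ be the least $q$ for which some code of rate $R$ has a $q$-local decoder and entry error at most $\varepsilon$.

Since $(\Pi(X),\Pi(Z))$ has the law of $(X,Z)$, the pairs $(S_a,Y)$ and $(S_a,Z)$ have the same law. Hence $q^*(S_a|G_b)=q^*(S_a|S_b)$.

## III. Minimum Number of Probes

From now on, $R\in(H(A|B),H(A))$ is fixed, $\varepsilon_0>0$ is a sufficiently small constant, $n$ is sufficiently large, and
$$n^{-1/3}\le\varepsilon\le\varepsilon_0. \tag{2}$$

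### A. The Labelled Benchmark

We start with two standard facts, in the forms needed later.

**Lemma 1.** *There are constants $\delta\in(0,1/8]$ and $\varepsilon_1>0$ with the following property. Let $M$ be a function of $X$ with at most $2^{NR}$ values. Let $\Omega$ be independent of $(X,Z)$, and let it determine a set $F$ of pairs with $\mathbb E|F|\le4\delta N$. Then every estimate $\tilde X$ computed from $(M,\Omega,X_F,Z_F)$ satisfies $\mathbb E\,d_H(\tilde X,X)>\varepsilon_1N$.*

*Proof.* We have $I(X;M,\Omega,X_F,Z_F)\le NR+4\delta NH(A)$. Suppose that the expected fraction of errors is at most $\varepsilon_1\le 1/2$. Fano's inequality for each entry and concavity then bound the same information below by $N(H(A)-h_2(\varepsilon_1)-\varepsilon_1\log|\mathcal A|)$. As $R<H(A)$, these bounds conflict when $\delta$ and $\varepsilon_1$ are small. ∎

**Lemma 2.** *Let $R'>H(A|B)$. There are $\theta,c_0>0$ such that, for all large $\ell$, some code of rate $R'$ for $\ell$ i.i.d. pairs has the following property. Outside an event of probability at most $2^{-c_0\ell}$, it recovers $A^\ell$ from the message and any string within Hamming distance $\theta\ell$ of $B^\ell$.*

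*Proof.* Let $\mathcal L(b)=\{a:P(a|b)\ge2^{-\ell(H(A|B)+\theta)}\}$. By Hoeffding's inequality, $A^\ell\in\mathcal L(B^\ell)$ except with exponentially small probability. Bin $\mathcal A^\ell$ at random. Given $\tilde b$, the decoder searches the announced bin for a member of some $\mathcal L(b')$ with $d_H(b',\tilde b)\le\theta\ell$.

Every such $b'$ is within distance $2\theta\ell$ of $B^\ell$. The total number of competitors, over all admissible $\tilde b$, is therefore at most
$$2^{\ell(H(A|B)+\theta+h_2(2\theta)+2\theta\log|\mathcal B|)}.$$
For small $\theta$, the probability that one of them shares the bin of $A^\ell$ is exponentially small. Fix a binning that does at least as well as the average. ∎

**Proposition 1.** *Under (2), $q^*(G_a|G_b)=\Theta(\log(1/\varepsilon))$.*

*Proof.* For the upper bound, apply Lemma 2 to blocks of $O(\log(1/\varepsilon))$ entries, ignoring the last incomplete block.

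For the lower bound, run every tree on a fixed dummy array. Given $X$, the true run of a tree follows the dummy path with probability at least $\gamma^q$. So the dummy outputs, which depend only on $M$, have entry error at most $\gamma^{-q}\varepsilon$. Lemma 1 with $F=\emptyset$ gives $\gamma^{-q}\varepsilon>\varepsilon_1$. ∎

### B. Three Auxiliary Results

The first lemma identifies a vertex from a small subgraph containing it, given a sparse sample of $X$. It follows the familiar method of aligning a set of seeds and then comparing signatures; see, e.g., [10].

**Lemma 3.** *Fix $\delta\in(0,1)$. Let $X^\circ$ be a $\delta$-sample of $X$, and let $V$ be $X$ or $Z$. There are a constant $\eta>0$, depending also on $\delta$, and a rule $\mathrm{Id}$ for which the following is overwhelmingly likely, for any fixed distinct vertices $v_0,\dots,v_r$. We have $\mathrm{Id}(X^\circ,z)=v_0$ for every array $z=(z_{ij})_{0\le i<j\le r}$ that differs from $(V_{v_iv_j})$ in at most $\eta r^2$ entries with $i\ge1$ and at most $\eta r$ entries with $i=0$.*

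*Proof.* Since $X^\circ_e$ and $V_e$ are dependent, there are symbols $a,b$ for which $\mathbf 1\{X_e^\circ=a\}$ and $\mathbf 1\{V_e=b\}$ have covariance $\kappa>0$. Let $f$ be the product of the two centred indicators. Then $|f|\le1$ and $\mathbb Ef(X^\circ_e,V_{e'})=\kappa\mathbf 1\{e=e'\}$. Terms involving a diagonal entry are set to zero. Put $\eta=\kappa^2/60$.

The rule first chooses an injection $\iota:[r]\to[n]$ that maximizes $\sum_{1\le i<j\le r}f(X^\circ_{\iota(i)\iota(j)},z_{ij})$. It then outputs a vertex $v$ that maximizes $\sum_{i=1}^r f(X^\circ_{v\iota(i)},z_{0i})$.

For fixed $\iota$ and uncorrupted $z$, the first sum involves at most $r^2$ independent pairs $(X_e^\circ,V_e)$, each in at most two terms. By McDiarmid's inequality, it is within $\eta r^2$ of its mean for every $\iota$, except with probability at most $2n^re^{-\eta^2r^2/8}$. Corruption changes it by at most $2\eta r^2$.

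If $\iota(i)=v_i$ for exactly $t$ indices, the mean is at most $\kappa(\binom t2+r/2)$. For the true injection it is $\kappa\binom r2$. Hence the maximizer satisfies
$$\kappa\Big(\binom t2+\frac r2\Big)\ge\kappa\binom r2-6\eta r^2,$$
which gives $r-t\le13\eta r/\kappa$.

Next, $\sum_i f(X^\circ_{vv_i},V_{v_0v_i})$ has mean $\kappa r\mathbf 1\{v=v_0\}$. It is within $\eta r$ of this mean for every $v$, except with probability $ne^{-\Omega(r)}$. The second sum in the rule differs from it by at most $2(\eta+13\eta/\kappa)r$. Since $6\eta+52\eta/\kappa<\kappa$, the rule outputs $v_0$. ∎

The next lemma is the key to the converse. An average over random $k$-vertex subgraphs can have very high degree as a function of the graph. We show that, after revealing the rows of $km$ random vertices, it can be approximated by a function of low degree.

**Lemma 4.** *Let $g:[n]^k\times\mathcal B^N\to[0,1]$ be such that $g(J,z)$ depends on $z$ only through entries with both endpoints in $J$. Let $m\ge4$ and $L\ge0$ be integers, and let $W=(W_{ij})_{i\in[k],j\in[m]}$ consist of i.i.d. uniform vertices. There is a function $\tilde g(W,z)$, determined by $g$, with the following properties.*

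1. *For every $z$, with $J$ uniform on $[n]^k$,*
$$\mathbb E_W\big(\tilde g(W,z)-\mathbb E_J\,g(J,z)\big)^2\le(4/m)^{L+1}.$$
2. *Once $W$ and the entries of $z$ with an endpoint in $W$ are fixed, $\tilde g$ has degree at most $\binom L2$ in the remaining entries.*

*Proof.* Fix $z$. Let $E_i$ average the coordinate $J_i$ over $[n]$, and let $\hat E_i$ average it over $W_{i1},\dots,W_{im}$. Put $\Delta_i=\hat E_i-E_i$. A set as a subscript denotes the product of the corresponding operators. We expand $E_{[k]}=\prod_i(\hat E_i-\Delta_i)$ and truncate the expansion, defining
$$\tilde g=\sum_{S\subseteq[k],\ |S|\le L}(-1)^{|S|}\Delta_S\,\hat E_{S^c}\,g .$$
This is a linear combination of values $g(J,z)$ in which at most $L$ coordinates of $J$ lie outside $W$. Its coefficients do not depend on $z$. This proves the second property.

Substituting $\hat E_i=E_i+\Delta_i$ gives
$$\tilde g=\sum_{T\subseteq[k]}b_{|T|}\,\Delta_TE_{T^c}\,g,\qquad b_t=\sum_{s\le L}(-1)^s\binom ts .$$
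Here $b_0=1$, $b_t=0$ for $1\le t\le L$, and $|b_t|\le2^t$ for all $t$.

Let $g=\sum_Tg_T$ be the Efron–Stein decomposition in $J$. Since $\Delta_i=\hat E_i(I-E_i)$,
$$\Delta_TE_{T^c}\,g=m^{-|T|}\sum_{j\in[m]^T}g_T\big((W_{ij_i})_{i\in T}\big).$$
Terms with different $(T,j)$ are orthogonal, because some $W_{ij}$ occurs in exactly one of them. Therefore
$$\mathbb E_W(\tilde g-\mathbb E_Jg)^2=\sum_{|T|>L}b_{|T|}^2\,m^{-|T|}\|g_T\|_2^2\le(4/m)^{L+1}\|g\|_2^2 .$$
As $\|g\|_2\le1$, the first property follows. ∎

The last lemma says that if a low-degree function of the side information is nearly constant given the source, then its value can be read from a sparse sample of the source. This is the only place where the main converse uses full support.

**Lemma 5.** *Let $F$ be a set of pairs, and let $P:\mathcal B^F\to\mathbb R$ have degree at most $D$. There is an estimator $\hat P$, computed from $P$ and a $\delta$-sample of $x\in\mathcal A^F$, such that for every $x$ and every real $c$,*
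$$\mathbb E|\hat P-c|\le\Gamma^D\;\mathbb E\big[\,|P(Z_F)-c|\ \big|\ X_F=x\big],\qquad \Gamma=\frac{3}{\gamma\sqrt\delta}.$$

*Proof.* Let $\nu_e=P_{B|A}(\cdot|x_e)$, let $\lambda$ be uniform on $\mathcal B$, and let $\xi_e$ indicate that entry $e$ is sampled. The signed measure
$$\tilde\nu_e=(1-\xi_e/\delta)\lambda+(\xi_e/\delta)\nu_e$$
has total mass one and is determined by the sample. Let $\hat P$ be the integral of $P$ against $\bigotimes_e\tilde\nu_e$.

Decompose $Q=P-c$ as $\sum_{|S|\le D}Q_S$ with respect to $\bigotimes_e\nu_e$, and take norms under this measure. Integration against $\nu_e$ annihilates $Q_S$ when $e\in S$. So
$$\hat P-c=\sum_{|S|\le D}\ \prod_{e\in S}(1-\xi_e/\delta)\int Q_S\,d\lambda^{\otimes S}.$$
The products are orthogonal and have second moments $(1/\delta-1)^{|S|}$. Since $\lambda\le\nu_e/\gamma$, we also have $(\int Q_S\,d\lambda^{\otimes S})^2\le\gamma^{-|S|}\|Q_S\|_2^2$. Thus $\mathbb E(\hat P-c)^2\le(\delta\gamma)^{-D}\|Q\|_2^2$, and (1) completes the proof. ∎

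### C. Main Result

**Theorem 1.** *Let $P_{A,B}$ have full support and not be a product, and let $H(A|B)<R<H(A)$. There are constants $c,C,\varepsilon_0>0$ such that, for all large $n$ and all $\varepsilon\in[n^{-1/3},\varepsilon_0]$,*
$$n^{1-C/\sqrt{\log(1/\varepsilon)}}\ \le\ q^*(S_a|G_b)=q^*(S_a|S_b)\ \le\ n^{1-c/\sqrt{\log(1/\varepsilon)}}.$$

*Proof.* By Section II-C, we may assume that the decoder probes $Y$.

**Converse part.** Take $\delta$ and $\varepsilon_1$ from Lemma 1 and $\Gamma$ from Lemma 5. Consider a $q$-local code with entry error at most $\varepsilon$. We may take $q\ge1$, since the claimed lower bound exceeds 1 when $\varepsilon_0$ is small. Put
$$k=q(r+2)^2,\qquad L=\Big\lfloor\sqrt{\log(1/\varepsilon)/\log\Gamma}\Big\rfloor,\qquad m=\big\lceil4n^{6/(L+1)}\big\rceil .$$
We will derive a contradiction from the assumption
$$2km\le\delta n. \tag{3}$$

*Step 1: reporting a random source entry.* Let $X^\circ$ be a $\delta$-sample of $X$. Consider the following procedure, which knows $(M,X^\circ)$ and probes $Y$.

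- Choose distinct output vertices $u,v,w_1,\dots,w_r$ uniformly at random, and compute all entries of $\hat X$ among them.
- Apply $\mathrm{Id}$, with $V=X$, to the arrays on $(u,w_1,\dots,w_r)$ and on $(v,w_1,\dots,w_r)$. Call the results $u'$ and $v'$.
- If $u'\ne v'$, report $(\{u',v'\},\hat X_{uv})$.

This procedure touches at most $2q\binom{r+2}2\le k$ positions.

Let $\sigma$ be a permutation that minimizes the number of pairs with $\hat X_{ij}\ne X_{\sigma(i)\sigma(j)}$. The tuple $(\sigma(u),\sigma(v),\sigma(w_1),\dots,\sigma(w_r))$ is uniform and independent of $(X,X^\circ,Z,\Pi)$. So Lemma 3 applies to it.

Each computed entry is wrong, relative to $\sigma$, with probability at most $\varepsilon$. By Markov's inequality, each of the three corruption limits (among the seeds, in row $u$ and in row $v$) is exceeded with probability at most $\varepsilon/\eta$. Hence, with probability $1-O(\varepsilon)$, the report is $(e^*,X_{e^*})$, where $e^*=\{\sigma(u),\sigma(v)\}$. Given $(X,X^\circ,Z)$, the pair $e^*$ is uniform.

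Now generate $\Pi$ only as it is needed. Whenever the procedure touches a new position, the vertex held there is uniform among the vertices not yet seen. We may therefore draw $J\in[n]^{2k}$ uniformly and assign its distinct values, in order, to the newly touched positions. If these values run out, nothing is reported. By (3), $k\le n/8$, so this has probability at most
$$\binom{2k}k(k/n)^k\le2^{-k}\le\varepsilon .$$

Let $g_{e,a}(J,Z)$ be the probability, over $u,v,w_1,\dots,w_r$, that the report is $(e,a)$. The function $g_{e,a}$ is determined by $(M,X^\circ)$, and it depends on $Z$ only through entries inside $J$. Comparing the conditional law of the report with that of $(e^*,X_{e^*})$ gives
$$\frac1N\sum_{e,a}\mathbb E\,\Big|N\,\mathbb E_J\,g_{e,a}(J,Z)-\mathbf 1\{X_e=a\}\Big|=O(\varepsilon). \tag{4}$$

*Step 2: reducing the degree.* Apply Lemma 4, with $2k$ coordinates, to every $g_{e,a}$. Use the same independent $W$ for all of them, and put $P_{e,a}=N\tilde g_{e,a}$. The choice of $m$ gives $N(4/m)^{(L+1)/2}\le1/n\le\varepsilon$. So (4) yields
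$$\frac1N\sum_{e,a}\mathbb E\,\big|P_{e,a}(W,Z)-\mathbf 1\{X_e=a\}\big|=O(\varepsilon). \tag{5}$$
Let $F_W$ be the set of pairs with an endpoint in $W$. By (3), $|F_W|\le2\delta N$.

*Step 3: removing the remaining side information.* Condition on $(X,X^\circ,W,Z_{F_W})$. The other entries $Z_{e'}$ are independent with laws $P_{B|A}(\cdot|X_{e'})$. Each $P_{e,a}$ is a function of degree at most $\binom L2$ in these entries, and this function is determined by $(M,X^\circ,W,Z_{F_W})$.

Apply Lemma 5 with $c=\mathbf 1\{X_e=a\}$, using one fresh $\delta$-sample of $X$ for all $(e,a)$. Since $\Gamma^{\binom L2}\le\varepsilon^{-1/2}$, averaging over the conditioning and using (5) gives
$$\frac1N\sum_{e,a}\mathbb E\,\big|\hat P_{e,a}-\mathbf 1\{X_e=a\}\big|=O(\sqrt\varepsilon).$$
Let $\tilde X_e$ maximize $\hat P_{e,a}$ over $a$. If $\tilde X_e\ne X_e$, then $\sum_a|\hat P_{e,a}-\mathbf 1\{X_e=a\}|\ge1$. Hence $\mathbb E\,d_H(\tilde X,X)=O(\sqrt\varepsilon)N\le\varepsilon_1N$ when $\varepsilon_0$ is small.

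However, $\tilde X$ uses only $M$, $W$, two $\delta$-samples of $X$, and $Z_{F_W}$. The pairs involved are chosen independently of $(X,Z)$, and their expected number is at most $4\delta N$. This contradicts Lemma 1.

Thus (3) fails, and
$$q>\frac{\delta\, n^{1-6/(L+1)}}{10(r+2)^2}\ge n^{1-7/(L+1)}.$$
The last inequality holds because $L=O(\sqrt{\log n})$, so $n^{1/(L+1)}$ exceeds every fixed power of $\log n$. This is the lower bound, with $C=7\sqrt{\log\Gamma}$.

**Achievability part.** The law of $Y$ given $X$ depends only on $S_a$. So it suffices to construct an encoder that sees $X$. An encoder that sees only $S_a$ can then use the labelling with the smallest conditional expected error.

*Encoder.* Fix $R'\in(H(A|B),R)$, and take $\theta,c_0$ from Lemma 2. Choose $\delta'\in(0,1)$ with $R'+2\delta'\log|\mathcal A|\le R$. Now put
$$L=\Big\lceil\sqrt{\log(4/\varepsilon)/c_0}\Big\rceil,$$
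and fix $t=\lfloor n/L\rfloor$ disjoint ordered *teams* of $L$ vertices. The message has two parts:

- the values in a $\delta'$-sample $X^\circ$ of $X$;
- for every two teams, the codeword of Lemma 2 for the $L^2$ entries between them.

We will show that the entry error, averaged over the sampling pattern, is at most $\varepsilon/2$. Some pattern with at most $2\delta'N$ pairs then has error at most $\varepsilon$. Fixing this pattern as part of the code gives rate at most $R$.

*Identifying positions.* Use the first $r$ positions of $Y$ as seeds. By Lemma 3 with $V=Z$, the vertex at any other position can be identified with $r$ probes, in addition to the $\binom r2$ probes among the seeds. By a union bound, it is overwhelmingly likely that all these identifications are correct.

*Choosing the output labelling.* Put $K=\lfloor n^{1/(7L)}\rfloor$. Among the non-seed positions, fix $K$ disjoint *cells* of size $h=\lfloor(n-r)/K\rfloor$. A team has *address* $\alpha\in[K]^L$ if, for each $j$, its $j$th member sits in cell $\alpha_j$. Let $N_\alpha$ be the number of teams with address $\alpha$. Then
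$$\mathbb EN_\alpha\ge t\Big(\frac{h-L}n\Big)^L\ge tK^{-L}-r-K(L+1)\ge tK^{-L}-\sqrt n\ln n .$$
Composing $\Pi$ with a transposition changes $N_\alpha$ by at most 2. By Azuma's inequality, it is overwhelmingly likely that, for all $\alpha$,
$$N_\alpha\ge s:=\big\lfloor tK^{-L}-2\sqrt n\ln n\big\rfloor .$$

Name $LsK^L$ of the output vertices by the triples $(\alpha,i,j)\in[K]^L\times[s]\times[L]$. The vertex $(\alpha,i,j)$ represents the $j$th member of the $i$th team with address $\alpha$, in the fixed order of the teams. Distinct triples represent distinct vertices, so this assignment extends to a permutation. As $K^L\le n^{1/7}$, the number of unnamed output vertices is at most
$$L+LK^L(2\sqrt n\ln n+1)\le n^{9/14+o(1)}.$$

*Decoder.* To compute the entry between $(\alpha,i,j)$ and $(\alpha',i',j')$, identify every position in the at most $2L$ cells that occur in $\alpha$ or $\alpha'$. This reveals all teams with these two addresses, together with the positions of their members. Select the two teams in question, probe the $L^2$ entries between them, decode that block, and output the required entry. If a step is undefined, output an arbitrary symbol.

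Since $L=O(\sqrt{\log n})$, the number of probes is at most
$$r^2+2Lrn/K+L^2\le n^{1-1/(8L)}.$$

On the two overwhelmingly likely events above, an entry is correct unless an endpoint is unnamed, both endpoints belong to one team, or the block code fails. The entry error is therefore at most
$$n^{-5/14+o(1)}+O(L/n)+2^{-c_0L^2}+n^{-\omega(1)}\le\varepsilon/2 .$$
As $L=\Theta(\sqrt{\log(1/\varepsilon)})$, the upper bound follows. ∎

## IV. Labelled Source and Unlabelled Side Information

When the labels of $G_a$ must be reproduced, the decoder can no longer choose which teams to look for. The converse is now short. For the upper bound we use a sequential test in the manner of Wald [16], which finds most members of two given teams with a constant number of probes per position on average.

**Theorem 2.** *Under the assumptions of Theorem 1, $q^*(G_a|S_b)=\Theta(n)$, uniformly for $\varepsilon\in[n^{-1/3},\varepsilon_0]$.*

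*Proof.* **Converse part.** Take $\delta$ and $\varepsilon_1$ from Lemma 1, and suppose that $q\le\sqrt\delta\,n$. Draw one uniform tuple $J$ of $2q$ distinct vertices. Simulate each tree separately, assigning $J_i$ to the $i$th new position that it touches. Each simulated output has the same joint law with $X$ as the true output, so the entry error is unchanged. The simulation reads only $\binom{2q}2\le4\delta N$ entries of $Z$. This contradicts Lemma 1 when $\varepsilon\le\varepsilon_1$.

**Achievability part.** Choose symbols $a,b$ with $p_1:=P_{B|A}(b|a)>p_0:=P_B(b)$, and put $p=\delta'P_A(a)$. Use the encoder and the seeds from Theorem 1, now with team size
$$L=\Big\lfloor\frac{\ln n}{8\ln(1/p)}\Big\rfloor .$$
We analyse the decoder as if all identifications were correct, which changes the error by $n^{-\omega(1)}$. Pairs that do not join two different teams form an $O(L/n)$ fraction and may be ignored.

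For any other pair, let $\Lambda$ be the union of its two teams. With probability $1-O(Lr/n)$, no member of $\Lambda$ is a seed. The decoder proceeds as follows.

1. Identify the $\lceil\sqrt n\rceil$ positions that follow the seeds. Call a vertex $w\notin\Lambda$ found there a *marker* if $X^\circ_{wv}=a$ for all $v\in\Lambda$. Keep the first $r$ markers.
2. For each remaining position, probe its entries to the markers one at a time. Discard the position as soon as, after some number $j\ge j_0$ of probes, the frequency of $b$ is below $(p_0+p_1)/2$. Here $j_0$ is a constant.
3. Identify the positions that were not discarded. Probe the entries between the located members of the two teams, fill in the rest of the block arbitrarily, and decode it.

In step 1, each candidate outside $\Lambda$ is a marker independently with probability $p^{2L}\ge n^{-1/4}$. So it is overwhelmingly likely that $r$ markers exist.

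Condition on $\Pi$ and on the entries of $X^\circ$ between the candidates and $\Lambda$. The entries used in step 2 are then independent. They equal $b$ with probability $p_1$ at positions holding members of $\Lambda$, and with probability $p_0$ elsewhere. By Hoeffding's inequality, the frequency after $j$ probes is on the wrong side of the threshold with probability at most $e^{-\beta j}$, where $\beta=(p_1-p_0)^2/2$. Put $\tau=\sum_{j\ge j_0}e^{-\beta j}$.

Members of $\Lambda$ are discarded independently, each with probability at most $\tau$. Since $L=\Theta(\log n)$, more than $\theta L$ of them are lost with probability at most $4^L\tau^{\theta L}\le1/n$, provided $j_0$ is a large enough constant. Otherwise at most $\theta L^2$ entries of the block are missing, and Lemma 2 applies.

A position outside $\Lambda$ costs at most $2r$ probes in steps 2 and 3. Its expected cost is at most $j_0+\tau+re^{-\beta r}=O(1)$. These costs are independent, so it is overwhelmingly likely that their sum is $O(n)$. All other probes number $o(n)$.

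We stop the decoder when it exceeds a suitable constant multiple of $n$ probes. The average entry error is then $O(Lr/n)\le\varepsilon/2$, and the sampling pattern is fixed as before. ∎

**Corollary 1.** *Let $P_{A,B}$ have full support and not be a product, and let at least one of $U_a,U_b$ be a structure. Any sequence of $q_n$-local codes with a fixed rate below $H(A)$ and block error probability tending to zero has $q_n\ge n^{1-o(1)}$.*

*Proof.* We may increase the rate so that it lies in $(H(A|B),H(A))$. Apply Theorem 1 or Theorem 2, taking $\varepsilon$ to be the larger of $n^{-1/3}$ and the block error probability. ∎

## V. Discussion

The four problems of [1] share one optimal rate, but under local decoding they split into three regimes. For sources of full support and vanishing error, the rate gain established in [1] requires $n^{1-o(1)}$ probes per entry as soon as either graph is unlabelled.

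The converses of Theorems 1 and 2 count only the positions that a tree touches. They therefore hold even if the decoder is shown the whole subgraph induced on those positions.

Some assumption on the support is necessary in Theorem 1, as the case $A=B$ shows. Our model gives free access to the message and unlimited computation. This strengthens the lower bounds, but it means that our codes are economical only in their probes. The model also excludes preprocessing of the side information, such as storing an alignment between queries.

Finally, we have not determined the order of $q^*(S_a|S_b)$ for errors below $n^{-1/3}$. In particular, it remains open whether the structure can be recovered exactly, at a rate below $H(A)$, with $o(n)$ probes per entry.

## References

[1] P. K. Vippathalla, M.-A. Badiu and J. P. Coon, "Graph compression with side information at the decoder," arXiv:2311.09111, 2023.

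[2] H. Nikpey, S. Sarkar and S. Saeedi Bidokhti, "Compression with unlabeled graph side information," *Proc. IEEE ISIT*, 2023.

[3] D. Slepian and J. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inf. Theory*, 1973.

[4] A. Makhdoumi, S.-L. Huang, M. Médard and Y. Polyanskiy, "On locally decodable source coding," *Proc. IEEE ICC*, 2015.

[5] A. Mazumdar, V. Chandar and G. W. Wornell, "Local recovery in data compression for general sources," *Proc. IEEE ISIT*, 2015.

[6] S. Vatedka, V. Chandar and A. Tchamkerten, "Local decoding in distributed compression," *IEEE J. Sel. Areas Inf. Theory*, 2022.

[7] P. Delgosha and V. Anantharam, "Distributed compression of graphical data," arXiv:1802.07446, 2018.

[8] C. H. M. Shiu, H. V. Cheng and L. Wang, "Information-theoretic limits on exact subgraph alignment problem," arXiv:2601.05173, 2026.

[9] D. Huang and P. Yang, "Sample complexity of correlation detection in Erdős–Rényi graphs," arXiv:2601.13966, 2026.

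[10] A. McGregor and R. Sengupta, "Graph reconstruction from noisy random subgraphs," arXiv:2405.04261, 2024.

[11] O. Goldreich and L. Trevisan, "Three theorems regarding testing graph properties," *Random Structures & Algorithms*, 2003.

[12] J. Katz and L. Trevisan, "On the efficiency of local decoding procedures for error-correcting codes," *Proc. ACM STOC*, 2000.

[13] B. Efron and C. Stein, "The jackknife estimate of variance," *Ann. Statist.*, 1981.

[14] E. Verbin and W. Yu, "The streaming complexity of cycle counting, sorting by reversals, and other problems," *Proc. ACM-SIAM SODA*, 2011.

[15] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

[16] A. Wald, "Sequential tests of statistical hypotheses," *Ann. Math. Statist.*, 1945.
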